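\documentclass[a4paper]{article}
\usepackage[a4paper, margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{parskip}
\usepackage[square,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\repu}{RePU}
\DeclareMathOperator{\relu}{ReLU}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\FS}{\mathscr{F}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Embeddings between Barron spaces by splitting the activation function}
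\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Heeringa, Spek, Schwenninger and Brune proved a theorem that compares Barron spaces with Lipschitz activation functions, Barron spaces with a rectified power unit (RePU), and spectral Barron spaces. We give a short, self-contained proof of the whole theorem. Earlier proofs expand the activation function and then represent its Taylor polynomial and its remainder by separate constructions. We instead use a fixed cutoff to split it into two pieces that each vanish on a half-line. Up to reflection, each piece is exactly a convolution with a RePU, so no polynomial appears. All four embeddings into RePU spaces then follow from one push-forward, with constants independent of the dimension.

\medskip
\noindent\textbf{keywords:} Barron spaces, shallow neural networks, rectified power unit, partition of unity, spectral Barron spaces
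\end{abstract}

\section{Introduction}
An activation function $\sigma$ and a measure $\mu$ on the parameters $\theta=(w,b)\in\R^d\times\R$ determine a shallow network of infinite width,
\begin{equation}\label{eq:network}
    N_\sigma\mu(x):=\int\sigma(\ip{x}{w}+b)\,d\mu(\theta),\qquad x\in\X:=[-1,1]^d.
\end{equation}
The Barron space $\B_\sigma$ measures a function by the least cost of writing it in this form. An embedding $\B_\phi\hookrightarrow\B_\psi$ thus says that every network built from $\phi$ can be rebuilt from $\psi$, at a cost that is larger by at most a fixed factor.

\citet{HSSB} established a family of such embeddings. Most of them have as their target the space of a rectified power unit $\repu_s(z)=\max(0,z)^s$, where $\repu_1=\relu$ and $\repu_0$ is the Heaviside function. Our aim is to derive their theorem with as little machinery as possible.

\subsection{Related work}
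Barron spaces are developed in \citep{EMW} and have their origin in the Fourier condition of \citet{Barron}. The replacement of a general activation function by ReLUs was studied in \citep{LMW}. The ReLU, Heaviside and spectral spaces were compared in \citep[Lemma 7.1]{CPV}. Taylor's formula for $\e^{iz}$ represents spectral Barron functions by RePUs up to a polynomial. This is due to \citet{KB} for low orders and to \citet[Lemma 3.7]{Xu} in general. \citet{Wu} states the resulting embedding with a dimension-free constant and refers to these works for its proof.

In \citep{HSSB}, each embedding has its own push-forward maps and norm estimates. Three of them start from a classical, fractional or multivariate Taylor expansion. The remainder is rewritten by a two-sided identity. The polynomial is expanded in a basis of ridge powers, which is constructed from a generalized Vandermonde determinant.

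The closest later work is \citep{LZ}. Their Theorem 2.9 uses measure-valued kernels to pass from single neurons to networks, and their Remark 2.10 deduces the spectral embedding from it. This is the shortest earlier proof of that embedding known to us. It still needs the Taylor expansion, the two-sided remainder and a basis of powers. In the related embeddings of \citet{MSX} and \citet[Lemma 3.3]{LW}, the polynomial is also treated separately, by equivalence of norms in finite dimension.

Cutoffs are a standard way to remove boundary terms. For neural networks, \citet{BN} use one to represent cosines on an interval by smoothed ReLUs, and \citet{Wu} uses one to bound the spectral norm of a RePU neuron.

\subsection{Our contribution}
We give a new proof of Theorem 1 of \citep{HSSB}, which reads as follows. The spaces are defined in Sections \ref{sec:spaces} and \ref{sec:spectral}.

\begin{theorem}[Heeringa, Spek, Schwenninger and Brune]\label{th:main}
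Suppose that the Lipschitz functions $\phi,\psi:\R\to\R$ and the measure $\gamma\in\M(\R^2)$ satisfy
\begin{equation}\label{eq:gamma}
    \phi(z)=\int\psi(az+c)\,d\gamma(a,c)\quad(z\in\R),\qquad
    C_\gamma:=\int(1+\abs{a}+\abs{c})\,d\abs{\gamma}(a,c)<\infty.
\end{equation}
Then $\B_\phi\hookrightarrow\B_\psi$. In addition, the following hold.
\begin{enumerate}
    \item If $\psi\in C^1(\R)$ and $\partial^2\psi\in L^1(\R)$, then $\B_\psi\hookrightarrow\B_{\repu_1}$.
    \item Let $s\geq1$ and let $\Omega$ be bounded. If $\psi\in C^{\lceil s\rceil}(\R)$ has Caputo derivatives $\partial_+^{s+1}\psi\in L^1((0,\infty))$ and $\partial_-^{s+1}\psi\in L^1((-\infty,0))$, then $\B_\psi|\Omega\hookrightarrow\B_{\repu_s}$.
    \item If $0\leq s\leq t$, then $\B_{\repu_t}\hookrightarrow\B_{\repu_s}$.
    \item If $m\in\N$, then $\B_{\FS,m+1}\hookrightarrow\B_{\repu_m}$.
\end{enumerate}
\end{theorem}

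The four numbered points take two steps. Lemma \ref{lem:convolution} bounds networks whose activation function is a convolution with $\repu_s$, and point 3 is an instance of it. Proposition \ref{prop:split} splits any sufficiently differentiable activation function into two such convolutions. The outcome is one inequality, from which points 1, 2 and 4 can be read off.

What is new here is the splitting and the reduction to that inequality. The Beta integral behind point 3 and the substitution that proves the first assertion are those of \citep{HSSB}. Discarding the neurons that vanish on $\X$ goes back at least to \citep{KB}. We prove everything we use beyond textbook real analysis.

\subsection{Notation}
We write $\N=\{1,2,\dots\}$ and $\norm{\theta}=\norm{w}_{\ell^1}+\abs{b}$, so that $\abs{\ip{x}{w}+b}\leq\norm{\theta}$ on $\X$. The finite signed or complex Borel measures on $\Omega$ form $\M(\Omega)$, and $\abs{\mu}$ is the total variation measure of $\mu$. The symbol $\hookrightarrow$ denotes a continuous inclusion. The value of $\repu_0$ at zero plays no role.

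Derivatives are weak derivatives. Thus $g\in W^{n,1}_{loc}(\R)$ means that $g\in C^{n-1}(\R)$ and that $\partial^{n-1}g$ is locally absolutely continuous. For $a>0$, let $k_a(z)=z^{a-1}/\Gamma(a)$ if $z>0$ and $k_a(z)=0$ otherwise. Away from zero, $\repu_s=\Gamma(s+1)k_{s+1}$. Euler's Beta integral states that
\begin{equation}\label{eq:beta}
    k_a*k_c=k_{a+c}\qquad(a,c>0).
\end{equation}
Convolution with $k_1$ is integration from $-\infty$. Integrating $n$ times therefore gives
\begin{equation}\label{eq:cauchy}
    g=k_n*\partial^ng\qquad\text{if $g\in W^{n,1}_{loc}(\R)$ vanishes on a left half-line.}
\end{equation}

For non-integer $s$ and $m=\lceil s\rceil$, the Caputo derivatives in Theorem \ref{th:main} are defined as in \citep{HSSB}:
\begin{equation}\label{eq:caputo}
    \partial^{s+1}_\pm\psi(\pm z)=(\pm1)^{m+1}\int_0^zk_{m-s}(z-u)\,(\partial^{m+1}\psi)(\pm u)\,du,\qquad z>0.
\end{equation}
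For integer $s$ they equal $\partial^{s+1}\psi$ up to sign.

\section{Embeddings into Barron spaces with a RePU}\label{sec:repu}
We first fix the norms. We then treat convolutions with a RePU, and finally reduce differentiable activation functions to that case.

\subsection{Barron spaces}\label{sec:spaces}
Set $W_\sigma(\theta)=\norm{\theta}^s$ if $\sigma=\repu_s$, and $W_\sigma(\theta)=1+\norm{\theta}$ for any other real activation function. For a parameter set $\Omega\subseteq\R^{d+1}$, the space $\B_\sigma|\Omega$ consists of the functions $f$ on $\X$ for which
\begin{equation}
    \norm{f}_{\B_\sigma|\Omega}=\inf\Big\{\int W_\sigma\,d\abs{\mu}\;:\;\mu\in\M(\Omega),\ f=N_\sigma\mu\text{ on }\X\Big\}
\end{equation}
is finite. For $\Omega=\R^{d+1}$ we write $\B_\sigma$. We allow complex $f$ and $\mu$. This does not change the norm of a real $f$, because $\operatorname{Re}\mu$ then also represents $f$ and $\abs{\operatorname{Re}\mu}\leq\abs{\mu}$.

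Neurons may be indexed by any Borel map $\Theta:\R^n\to\R^{d+1}$, $\tau\mapsto(w_\tau,b_\tau)$. If $\lambda\in\M(\R^n)$, then
\begin{equation}\label{eq:push}
    f(x)=\int\sigma(\ip{x}{w_\tau}+b_\tau)\,d\lambda(\tau)\ \text{ on }\X
    \quad\Longrightarrow\quad
    \norm{f}_{\B_\sigma}\leq\int W_\sigma\circ\Theta\,d\abs{\lambda}.
\end{equation}
Indeed, the push-forward $\Theta_\#\lambda$ represents $f$, and $\abs{\Theta_\#\lambda}\leq\Theta_\#\abs{\lambda}$.

\subsection{Convolutions and the hierarchy in the RePU}

\begin{lemma}\label{lem:convolution}
Let $s\geq0$ and $\sigma=\repu_s*h$, where $h\in L^1_{loc}(\R)$ vanishes on $(-\infty,-1)$. Then
\begin{equation}\label{eq:convolution}
    \norm{N_\sigma\mu}_{\B_{\repu_s}}\leq\int\int_{-1}^{\norm{\theta}}(\norm{\theta}+\abs{u})^s\,\abs{h(u)}\,du\,d\abs{\mu}(\theta)
\end{equation}
for every $\mu\in\M(\R^{d+1})$ for which the right-hand side is finite.
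\end{lemma}
\begin{proof}
Put $q=\norm{\theta}+\abs{u}$ and $d\lambda=\mathbf{1}_{\{u\leq\norm{\theta}\}}\,q^sh(u)\,du\,d\mu(\theta)$. The total mass of $\abs{\lambda}$ is the right-hand side of \eqref{eq:convolution}, and $q>0$ almost everywhere. If $u>\norm{\theta}$, then $\ip{x}{w}+b-u<0$ on $\X$. Together with homogeneity, this gives
\[
    N_\sigma\mu(x)=\int\int_{-1}^{\norm{\theta}}\repu_s(\ip{x}{w}+b-u)\,h(u)\,du\,d\mu
    =\int\repu_s\Big(\frac{\ip{x}{w}+b-u}{q}\Big)\,d\lambda.
\]
The new parameter $\Theta=(w,b-u)/q$ has $\norm{\Theta}\leq1$. So the last integrand is bounded, which justifies Fubini's theorem, and \eqref{eq:push} gives the claim.
\end{proof}

\begin{proposition}[Point 3]\label{prop:hierarchy}
If $0\leq s\leq t$, then $\B_{\repu_t}\hookrightarrow\B_{\repu_s}$.
\end{proposition}
\begin{proof}
We may assume $s<t$. By \eqref{eq:beta}, $\repu_t=\repu_s*h$, where $h$ is a constant multiple of $k_{t-s}$. The inner integral in \eqref{eq:convolution} is at most
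\[
    (2\norm{\theta})^s\int_0^{\norm{\theta}}\abs{h(u)}\,du=C_{s,t}\norm{\theta}^t.
\]
Take the infimum over the measures that represent a given $f\in\B_{\repu_t}$.
\end{proof}

\subsection{Weakly differentiable activation functions}
Formula \eqref{eq:cauchy} has no polynomial term, but it applies only to functions that vanish on a half-line. Every $\sigma$ is a sum of two such functions, each as smooth as $\sigma$.

\begin{proposition}\label{prop:split}
Let $m\in\N$ and let $\sigma\in W^{m+1,1}_{loc}(\R)$ be real or complex valued. There is a constant $C$, depending only on $\sigma$ and $m$, such that
\begin{equation}\label{eq:master}
    \norm{N_\sigma\mu}_{\B_{\repu_m}}\leq C\int(1+\norm{\theta})^m\Big(1+\int_{-\norm{\theta}}^{\norm{\theta}}\abs{\partial^{m+1}\sigma(u)}\,du\Big)\,d\abs{\mu}(\theta)
\end{equation}
for every $\mu\in\M(\R^{d+1})$ for which the right-hand side is finite.
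\end{proposition}
\begin{proof}
Let $\chi(z)=\int_{-\infty}^z\eta$, where $\eta$ is smooth, even, supported in $[-1,1]$ and has integral one. Then $\chi=0$ on $(-\infty,-1]$, $\chi=1$ on $[1,\infty)$, and $\chi(z)+\chi(-z)=1$. Hence
\begin{equation}\label{eq:split}
    \sigma(z)=\sigma_+(z)+\sigma_-(-z),\qquad\text{where }\sigma_\pm(z):=\chi(z)\sigma(\pm z).
\end{equation}
Accordingly $N_\sigma\mu=N_{\sigma_+}\mu+N_{\sigma_-}\check\mu$, where $\check\mu$ is the image of $\mu$ under $\theta\mapsto-\theta$.

Both $\sigma_\pm$ vanish on $(-\infty,-1]$, so \eqref{eq:cauchy} gives $\sigma_\pm=\repu_m*h_\pm$ with $h_\pm=\partial^{m+1}\sigma_\pm/m!$. For $u>1$ we have $\abs{h_\pm(u)}=\abs{(\partial^{m+1}\sigma)(\pm u)}/m!$, and therefore
\[
    \int_{-1}^{\norm{\theta}}\abs{h_\pm}\leq\int_{-1}^1\abs{h_\pm}+\int_{-\norm{\theta}}^{\norm{\theta}}\abs{\partial^{m+1}\sigma}.
\]
The first term on the right is a finite constant. Apply Lemma \ref{lem:convolution} to both networks, using $\norm{\theta}+\abs{u}\leq2(1+\norm{\theta})$ for $-1\leq u\leq\norm{\theta}$.
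\end{proof}

\begin{corollary}[Point 1]
If $\psi\in C^1(\R)$ and $\partial^2\psi\in L^1(\R)$, then $\B_\psi\hookrightarrow\B_{\repu_1}$.
\end{corollary}
\begin{proof}
For $m=1$ and $\sigma=\psi$, the inner integral in \eqref{eq:master} is at most $\norm{\partial^2\psi}_{L^1}$. Take the infimum over representing measures.
\end{proof}

\begin{corollary}[Point 2]\label{cor:bounded}
Let $s\geq1$, $m=\lceil s\rceil$ and $\Omega$ be bounded. Then $\B_\psi|\Omega\hookrightarrow\B_{\repu_m}\hookrightarrow\B_{\repu_s}$ for every real $\psi\in W^{m+1,1}_{loc}(\R)$. This includes every $\psi$ in point 2 of Theorem \ref{th:main}.
\end{corollary}
\begin{proof}
The integrand in \eqref{eq:master} is bounded on $\Omega$, and $W_\psi\geq1$. This gives the first embedding. The second is Proposition \ref{prop:hierarchy}.

Now let $\psi$ be as in point 2. Since $\partial^m\psi$ is continuous, we only need $\partial^{m+1}\psi$ to be integrable on $(0,z)$ and $(-z,0)$ for arbitrarily large $z$. For integer $s$ this is assumed. For non-integer $s$, the integrals \eqref{eq:caputo} exist for almost every $z>0$, and their kernel is at least $k_{m-s}(z)>0$ because $0<m-s<1$. The integrability follows.
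\end{proof}

\begin{remark}
The Caputo derivative also has a more general, regularized definition, in which $\partial^{m+1}\psi$ need not be a function. Point 2 holds for that definition too. Let $s$ be non-integer and let $P$ be the Taylor polynomial of $\psi\in C^m(\R)$ of degree $m$ at zero. Define $R_\pm\in C^m(\R)$ by $R_\pm(z)=\mathbf{1}_{\{z>0\}}(\psi-P)(\pm z)$. The regularized hypothesis says that $k_{m-s}*\partial^mR_\pm$ has an integrable weak derivative $h_\pm$ on $(0,\infty)$. Extend $h_\pm$ by zero. Since $k_{m-s}*\partial^mR_\pm$ is continuous and vanishes on $(-\infty,0]$, it equals $k_1*h_\pm$. Convolving with $k_s$ and using \eqref{eq:beta} and \eqref{eq:cauchy} gives $R_\pm=k_{s+1}*h_\pm$. Now write $\psi(z)=P(z)+R_+(z)+R_-(-z)$. Propositions \ref{prop:split} and \ref{prop:hierarchy} apply to $P$, and Lemma \ref{lem:convolution} applies to $R_\pm$. For $\mu\in\M(\Omega)$, each of the three networks has $\B_{\repu_s}$ norm at most a constant times $\abs{\mu}(\Omega)$.
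\end{remark}

\section{Embeddings for Lipschitz activation functions}\label{sec:lipschitz}
The first assertion of Theorem \ref{th:main} comes from substituting one network into another, as in \citep{HSSB}.

\begin{proposition}\label{prop:lipschitz}
If $\phi$ and $\psi$ are Lipschitz and satisfy \eqref{eq:gamma}, then $\norm{f}_{\B_\psi}\leq C_\gamma\norm{f}_{\B_\phi}$ for all $f\in\B_\phi$.
\end{proposition}
\begin{proof}
Let $f=N_\phi\mu$ with $\int W_\phi\,d\abs{\mu}<\infty$. The parameter $\Theta=(aw,ab+c)$ satisfies
\[
    W_\psi(\Theta)\leq1+\norm{\Theta}\leq(1+\abs{a}+\abs{c})(1+\norm{\theta}).
\]
As $\psi$ grows at most linearly, Fubini's theorem gives $f(x)=\int\psi(\ip{x}{aw}+ab+c)\,d(\gamma\otimes\mu)$. By \eqref{eq:push},
\[
    \norm{f}_{\B_\psi}\leq C_\gamma\int(1+\norm{\theta})\,d\abs{\mu}.
\]
If $\phi\neq\relu$, take the infimum over $\mu$. If $\phi=\relu$, first replace $\mu$ by $\varepsilon$ times its image under $\theta\mapsto\theta/\varepsilon$. This preserves $f$ and turns the last integral into $\int(\varepsilon+\norm{\theta})\,d\abs{\mu}$. Let $\varepsilon\downarrow0$ and then take the infimum.
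\end{proof}

\section{Embeddings of spectral Barron spaces}\label{sec:spectral}
For $g\in L^1(\R^d)$ let $\hat g(w)=(2\pi)^{-d}\int\e^{-i\ip{x}{w}}g(x)\,dx$. The spectral Barron space $\B_{\FS,r}$ of order $r\geq0$ has the norm
\begin{equation}\label{eq:spectral}
    \norm{f}_{\B_{\FS,r}}=\inf\Big\{\int(1+\norm{w}_{\ell^1})^r\abs{\hat g(w)}\,dw\;:\;g\in L^1(\R^d),\ g|_\X=f\Big\}.
\end{equation}
When the integral is finite, $\hat g$ is integrable. We therefore identify $f$ with its continuous representative, for which Fourier inversion holds at every point of $\X$.

\begin{proposition}[Point 4]\label{prop:spectral}
If $m\in\N$, then $\B_{\FS,m+1}\hookrightarrow\B_{\repu_m}$.
\end{proposition}
\begin{proof}
Let $g$ be an extension of $f$ for which the integral in \eqref{eq:spectral} is finite with $r=m+1$. Fourier inversion says that $f=N_\sigma\mu$ with $\sigma(z)=\e^{iz}$ and $d\mu=\hat g(w)\,dw\,d\delta_0(b)$. Since $\abs{\partial^{m+1}\sigma}=1$, the inner integral in \eqref{eq:master} equals $2\norm{\theta}$. Hence
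\[
    \norm{f}_{\B_{\repu_m}}\leq2C\int(1+\norm{w}_{\ell^1})^{m+1}\abs{\hat g(w)}\,dw.
\]
Take the infimum over $g$.
\end{proof}

This completes the proof of Theorem \ref{th:main}.

\section{Discussion and conclusion}
Points 1, 2 and 4 differ only in how the inner integral of \eqref{eq:master} is controlled. In point 1 the derivative is integrable, in point 2 the interval is bounded, and in point 4 the derivative is bounded. The splitting \eqref{eq:split} takes the place of the Taylor expansions, the two-sided remainder identity and the basis of ridge powers. The only property of $\X$ that entered the estimates is $\abs{\ip{x}{w}+b}\leq\norm{\theta}$. No constant therefore depends on $d$, and in point 2 the set $\Omega$ enters only through $\sup_\Omega\norm{\theta}$.

The argument also gives slightly more than the theorem. With definition \eqref{eq:caputo}, Corollary \ref{cor:bounded} uses only that the Caputo derivatives exist, and it reaches $\B_{\repu_{\lceil s\rceil}}$. Point 4 extends to non-integer orders, as follows.

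\begin{remark}
Let $s>0$ be non-integer and $m=\lceil s\rceil$, and split $\sigma(z)=\e^{iz}$ as in \eqref{eq:split}. By \eqref{eq:beta} and \eqref{eq:cauchy}, $\sigma_\pm=k_{s+1}*h_\pm$ with
\[
    h_\pm(u)=\int_0^\infty k_{m-s}(v)\,\partial^{m+1}\sigma_\pm(u-v)\,dv.
\]
Integrate by parts once on $v>1$, where $k_{m-s}$ decreases to zero. This gives
\[
    \norm{h_\pm}_{L^\infty}\leq\norm{k_{m-s}}_{L^1(0,1)}\norm{\partial^{m+1}\sigma_\pm}_{L^\infty}+2k_{m-s}(1)\norm{\partial^m\sigma_\pm}_{L^\infty}<\infty.
\]
The inner integral in \eqref{eq:convolution} is then at most a constant times $(1+\norm{\theta})^{s+1}$. With $\mu$ as in Proposition \ref{prop:spectral}, we obtain $\B_{\FS,s+1}\hookrightarrow\B_{\repu_s}$. For the cube, this is the upper of the two bounds that \citet{Wu} conjectured for non-integer $s$.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Barron(1993)]{Barron}
Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Transactions on Information Theory}, 39(3), 930--945.

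\bibitem[Bresler and Nagaraj(2020)]{BN}
Bresler, G., \& Nagaraj, D. (2020). A corrective view of neural networks: Representation, memorization and learning. arXiv:2002.00274.

\bibitem[Caragea et al.(2020)]{CPV}
Caragea, A., Petersen, P., \& Voigtlaender, F. (2020). Neural network approximation and estimation of classifiers with classification boundary in a Barron class. arXiv:2011.09363.

\bibitem[E et al.(2019)]{EMW}
E, W., Ma, C., \& Wu, L. (2019). The Barron space and the flow-induced function spaces for neural network models. arXiv:1906.08039.

\bibitem[Heeringa et al.(2023)]{HSSB}
Heeringa, T. J., Spek, L., Schwenninger, F., \& Brune, C. (2023). Embeddings between Barron spaces with higher order activation functions. arXiv:2305.15839, version dated 24 May 2024.

\bibitem[Klusowski and Barron(2016)]{KB}
Klusowski, J. M., \& Barron, A. R. (2016). Risk bounds for high-dimensional ridge function combinations including neural networks. arXiv:1607.01434.

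\bibitem[Li and Wang(2026)]{LW}
Li, Y., \& Wang, Y. (2026). Sharp embeddings between quasi-Banach Besov spaces and shallow ReLU variation spaces. arXiv:2609.00680.

\bibitem[Li et al.(2020)]{LMW}
Li, Z., Ma, C., \& Wu, L. (2020). Complexity measures for neural networks with general activation functions using path-based norms. arXiv:2009.06132.

\bibitem[Lu and Zhang(2026)]{LZ}
Lu, S., \& Zhang, L. (2026). On generalized Barron spaces for shallow neural networks. arXiv:2608.06843.

\bibitem[Mao et al.(2024)]{MSX}
Mao, T., Siegel, J. W., \& Xu, J. (2024). Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996.

\bibitem[Wu(2023)]{Wu}
Wu, L. (2023). Embedding inequalities for Barron-type spaces. \emph{Journal of Machine Learning}, 2(4), 259--270.

\bibitem[Xu(2020)]{Xu}
Xu, J. (2020). The finite neuron method and convergence analysis. arXiv:2010.01458.

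\end{thebibliography}

\end{document}
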